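# PURE SHEAR AND SMALL DIVISORS IN THE QUASI VARIATIONAL INEQUALITIES OF THREE-DIMENSIONAL ELASTOPLASTICITY

Claude

*Autonomous unpublished manuscript*

*In this paper, we study the quasi variational inequality for the stress in a three-dimensional elastoplastic body whose von Mises yield threshold depends on the stress. We start from a state with continuous stress and bounded plastic strain, in a body that is partly clamped or not entirely at yield. If no point at yield is in pure shear, then the stress satisfies an $L^2$ Lipschitz estimate at this state, for all perturbations of the threshold whose negative part is uniformly small. Under strict complementarity, the absence of pure shear is also necessary. For weakly coupled yield laws solved by such a state, the estimate gives uniqueness and linear convergence of projection methods. Near a fully plastic Hölder continuous state without pure shear, in a smooth clamped body obeying Hooke's law, we prove existence and uniqueness for small pointwise perturbations of the yield law, possibly nonconvex. For a rectangular block in homogeneous pure shear between frictionless plates, uniqueness for all weak smoothing laws solved by this state holds if and only if the aspect ratio is not a Liouville number.*

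**Keywords:** Quasi variational inequalities; Projection operator; Elastoplasticity; Korn inequality; Small divisors.

**MSC2020:** 49J40, 74C05, 35B30.

## 1. **Introduction**

In a quasi variational inequality, the convex set $\Omega(u)$ depends on the unknown $u$. Uniqueness and the convergence of iterative methods are usually derived from the condition

$$\|P_{\Omega(u)}[w]-P_{\Omega(v)}[w]\|\le\nu\|u-v\|, \tag{1}$$

where $P$ is the metric projection and $\nu$ is small, see Noor and Oettli [16] and Nesterov and Scrimali [14]. Noor, Noor, Khan and Ghiura [15] based their theory of multivalued extended general quasi variational inequalities on this condition. Their motivating example is a three-dimensional elastoplastic body with an implicit yield set. However, they verified (1) only for translates of a fixed set, and the admissible stresses do not move in this way.

Much less is known for other sets. Wachsmuth [23] found sharp constants for translates and showed that (1) can fail for obstacle problems. For pointwise bounds on derivatives, the general estimate is Hölder continuity with exponent $1/2$ with respect to the uniform norm of the bound, see Rodrigues and Santos [18, Theorem 2]. This does not give a contraction. The uniqueness theorems of Hintermüller and Rautenberg [12] and of [18] therefore concern bounds that are a fixed function multiplied by a scalar functional of $u$. Stress dependent yield sets also describe non-associated plasticity. In that setting, Babadjian, Francfort and Mora [1] constructed evolutions after mollifying the stress on which the set depends.

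Pure shear has long been recognized as a critical state. Rudnicki and Rice [19] studied the onset of shear bands through the linearized equations. Francfort, Giacomini and Marigo [7, 8] used the eigenvalues of the deviatoric stress and the compatibility equations to exclude plastic slips and to study uniqueness of the displacement for a fixed yield set.

In this paper, we determine when an estimate of type (1) holds at a solution of the example of [15], for von Mises sets and a single valued elastic law. In section 2, we formulate the problem and define regular states, which have continuous stress and bounded plastic strain. In section 3, we prove the main result. At a regular state of a body that is partly clamped or not entirely at yield, the absence of pure shear at yield implies

$$\|S(k)-S(k_0)\|_{L^2}\le C\|k-k_0\|_{L^2}\qquad\text{for all }k\ge k_0-\delta ,$$

where $S(k)$ is the stress for the threshold $k$. The converse holds under strict complementarity. No smoothness is required of $k$ or of $S(k)$.

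The difficulty is that the perturbed plastic strain is controlled only in $L^1$, where inequalities of Korn type fail by Ornstein's theorem [17]. We use the sign of the plastic multiplier to prove a Korn inequality that is quadratic near zero and linear at infinity. Korn inequalities with two exponents larger than one were proved in [5]. The principle that a cone constraint restores estimates near $L^1$ appears in [6, 10]. Our proof uses Stein's reverse maximal inequality [20] and a chain argument as in [2].

In sections 4 and 5, we deduce uniqueness and convergence results for weak coupling, and an existence theorem near fully plastic states. In section 6, we ask whether a smoothing yield law restores uniqueness in pure shear. For a homogeneous rectangular block, the answer depends on the arithmetic of its sides. The small divisors involved are those of the Dirichlet problem for the vibrating string, studied by Bourgin and Duffin [4].

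## 2. **Formulation and Basic Results**

Let $D\subset\mathbb R^3$ be a bounded connected Lipschitz domain. Let $\mathbb S$ be the space of symmetric $3\times3$ matrices, with the product $\sigma:\tau$, and write $\sigma^d=\sigma-\frac13(\operatorname{tr}\sigma)I$. We put $H=L^2(D;\mathbb S)$ and denote $L^2$ norms by $\|\cdot\|$. We write $Ez$ for the symmetric gradient of $z$, $a\odot b$ for the symmetric part of $a\otimes b$, and $\operatorname{av}_B$ for the average over $B$.

The virtual displacements form a closed subspace $\mathcal U$ of $H^1(D;\mathbb R^3)$ that contains $H^1_0(D;\mathbb R^3)$. By Korn's inequality, $E\mathcal U$ is closed in $H$. Let $Z_0=(E\mathcal U)^\perp$. The statically admissible stresses form a translate $Z$ of $Z_0$, determined by the loads.

Let the elastic law $A:H\to H$ be strongly monotone with constant $\alpha>0$ and Lipschitz continuous with constant $\beta$. Let $g\in H$, for instance the strain of an extension of the boundary displacement. For a nonnegative $k\in L^2(D)$, put

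$$\Omega_k=\{\sigma\in Z:|\sigma^d|\le k\text{ a.e.}\}.$$

If $\Omega_k\neq\emptyset$, we denote by $S(k)$ the unique $\sigma\in\Omega_k$ such that $\langle A\sigma-g,v-\sigma\rangle\ge0$ for all $v\in\Omega_k$.

A *yield law* assigns a nonnegative function $F[u]\in L^2(D)$ to each $u\in H$. With $\Omega(u)=\Omega_{F[u]}$, we consider the problem of finding $u\in\Omega(u)$ such that

$$\langle Au-g,v-u\rangle\ge0,\qquad\forall v\in\Omega(u). \tag{2}$$

Equivalently, $u=S(F[u])$. This is the problem of [15, Example 2.1], for a single valued elastic law and von Mises sets. Three special cases are of interest.

I. If $F$ is constant, then (2) is the stress problem of Hencky plasticity [22].

II. If $F[u](x)=k_0(x)+\phi(u(x))$, then the yield condition is $|u^d|\le k_0+\phi(u)$. It may be nonconvex and pressure dependent, and the flow rule is in general non-associated.

III. If $F[u]$ depends on weighted averages of $u$, then (2) is a nonlocal model.

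**Definition 2.1.** *Let $k_0\in C(\overline D)$ be positive and let $\sigma_0\in\Omega_{k_0}\cap C(\overline D;\mathbb S)$. Put*

$$N=\sigma_0^d/k_0,\qquad Y=\{x\in\overline D:|N(x)|=1\}.$$

*We call $(k_0,\sigma_0)$ a regular state if there is a nonnegative $\lambda_0\in L^\infty(D)$, vanishing outside $Y$, such that*

$$A\sigma_0+\lambda_0N-g\in E\mathcal U. \tag{3}$$

*A regular state is said to be*

*(a) anchored, if $Y\ne\overline D$, or if all elements of $\mathcal U$ vanish on a fixed nonempty relatively open part of $\partial D$;*

*(b) elliptic, if $\det N\ne0$ on $Y$;*

*(c) strictly complementary, if $Y$ is the closure of an open subset of $D$ on which $\lambda_0>0$ a.e.*

Relation (3) splits the strain into an elastic part and the plastic part $\lambda_0N$. A traceless unit matrix with zero determinant has the eigenvalues $0$ and $\pm1/\sqrt2$. Hence (b) says that no point at yield is in pure shear.

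**Example 2.1.** Consider Hooke's law

$$A\sigma=\frac{\sigma^d}{2G}+\frac{\operatorname{tr}\sigma}{9\kappa}I,\qquad G,\kappa>0. \tag{4}$$

Let $\mathcal U=H_0^1$ and $Z=Z_0$, and let $g$ and $k_0$ be constant with $2G|g^d|>k_0$. Then $\sigma_0=k_0g^d/|g^d|+\kappa(\operatorname{tr}g)I$ gives a regular, anchored and strictly complementary state. It is elliptic exactly when $\det g^d\ne0$. The partly plastic hollow sphere under internal pressure [11] is an elliptic state with an elastic-plastic interface.

The next comparison is of a kind familiar in perturbation analysis [3]. With $k=k_0$ and $\omega=0$, it shows that $S(k_0)=\sigma_0$.

**Lemma 2.1.** *Let $(k_0,\sigma_0)$ be a regular state and let $\sigma_0+\omega\in\Omega_k$. Put $h=k-k_0$ and $\tau=S(k)-\sigma_0$. Then $N:\tau\le h$ a.e. on $Y$, and*

$$\frac\alpha2\|\tau\|^2\le\frac{\beta^2}{2\alpha}\|\omega\|^2+\int_D\lambda_0\,N:(\tau-\omega). \tag{5}$$

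*Proof.* On $Y$, we have $N:S(k)\le k$ and $N:\sigma_0=k_0$. Since $\omega-\tau\in Z_0$, relation (3) gives

$$0\le\langle AS(k)-g,\omega-\tau\rangle\le\beta\|\tau\|\|\omega\|-\alpha\|\tau\|^2+\int_D\lambda_0N:(\tau-\omega).$$

Young's inequality yields (5). □

For a scalar or a matrix $f$, put $\Psi(f)=\min\{|f|,|f|^2\}$. Then

$$\Psi(f_1+f_2)\le4\Psi(f_1)+4\Psi(f_2),\qquad\Psi(tf)\le t\Psi(f)\quad(0\le t\le1).$$

There is a convex function between $\Psi$ and $2\Psi$, so Jensen's inequality holds for $\Psi$ up to a factor 2. We often split a function as $f=f'+f''$, where $f'=f1_{\{|f|\le1\}}$. Then $\int\Psi(f)=\|f'\|^2+\|f''\|_{L^1}$.

**Lemma 2.2.** *Let $T$ be a linear combination of the operators $\partial_a\partial_b\Delta^{-1}$ on $\mathbb R^3$, and let $T^\sharp f(x)=\sup_{t>0}|\operatorname{av}_{B(x,t)}Tf|$. Then, for $f\in L^1\cap L^2$ and $s\ge1$,*

$$s\,|\{T^\sharp f\ge s\}|+\int\min\{1,|Tf|^2\}\le C\int\Psi(f).$$

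*Proof.* Let $B=B(0,t)$. By Newton's theorem, $\partial_a\partial_b\Delta^{-1}(1_B/|B|)$ equals $\delta_{ab}/(3|B|)$ in $B$, and it equals the kernel of $\partial_a\partial_b\Delta^{-1}$ outside $B$. Hence $T^\sharp f$ is bounded by maximal truncated singular integrals of $f$ and a multiple of the Hardy-Littlewood maximal function $\mathcal Mf$. These operators, and $T$ itself, are bounded on $L^2$ and of weak type $(1,1)$ [21, Chapters I and II]. We apply the first bound to $f'$ and the second to $f''$, noting that

$$\int\min\{1,|Tf''|^2\}=\int_0^12t\,|\{|Tf''|>t\}|\,dt\le C\|f''\|_{L^1}.\qquad\square$$

## 3. **Stability Theory**

In this section, we prove a one-sided Korn inequality and use it to estimate $S(k)-S(k_0)$. We begin with a constant matrix $N$.

**Lemma 3.1.** *Let $N\in\mathbb S$ with $\det N\ne0$, and let $\Lambda,M\ge1$. Let the open set $U$ be star-shaped with respect to every point of a ball $B_*=B(x_*,R)\subset U$, with $\operatorname{diam}U\le MR$. Suppose that $z\in H^1(U;\mathbb R^3)$, $\ell\in L^2(U)$ and $r\in L^2(U;\mathbb S)$ satisfy*

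$$Ez=\ell N+r,\qquad\ell\ge-\Lambda.$$

*Then, with $C$ depending only on $N$, $\Lambda$ and $M$,*

$$\int_U\Psi(\ell)\le C\int_U\Psi(r)+C\int_{B_*}\Psi(\ell). \tag{6}$$

*Proof.* *Step 1: compatibility.* Every strain $e=Ez$ satisfies $\sum\epsilon_{iab}\epsilon_{jcd}\partial_a\partial_ce_{bd}=0$ in the sense of distributions. Choose axes in which $N=\operatorname{diag}(n_1,n_2,n_3)$. For the field $\ell N$, the $(1,2)$ entry of this expression is $-n_3\partial_{12}\ell$, and the $(1,1)$ entry is $n_3\partial_{22}\ell+n_2\partial_{33}\ell$. The other entries follow by permutation. The three diagonal entries form a linear system with determinant $2n_1n_2n_3\ne0$. Hence there are constant matrices $c_{ij}^{ab}$ such that

$$\partial_{ij}\ell=\sum_{a,b}c^{ab}_{ij}:\partial_{ab}r\qquad\text{for all }i,j. \tag{7}$$

*Step 2: affine approximations.* Let $d=\operatorname{dist}(\cdot,\partial U)$. By Vitali's lemma, $U$ is covered by a family $\mathcal W$ of balls $B=B(c,\rho)$ with $\rho=d(c)/16$, such that the balls $\frac15B$ are disjoint. The balls $8B$ have bounded overlap, and intersecting members of $\mathcal W$ have comparable radii.

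For $B\in\mathcal W$, put $r_B=r1_{8B}$ and $m_B=\operatorname{av}_{8B}|r|$. Taking the trace of (7), we obtain

$$\ell=Tr_B+w_B\quad\text{in }8B,$$

where $T$ is as in Lemma 2.2 and $w_B$ is harmonic.

Let $\zeta\geq0$ be a radial mollifier supported in the unit ball and positive for $|x|\le1/2$. Put $\zeta_t=t^{-3}\zeta(\cdot/t)$. Since $T$ has a bounded symbol, $|\zeta_t*Tr_B|\le Ct^{-3}\|r_B\|_{L^1}$. For $t\le2\rho$, we have $\zeta_t*w_B=w_B$ on $2B$. Moreover, (7) gives $|\nabla^2(\zeta_\rho*\ell)|\le C\rho^{-2}m_B$ on $2B$. Let $a_B$ be the first order Taylor polynomial of $\zeta_\rho*\ell$ at $c$. It follows that, on $2B$,

$$|w_B-a_B|\le Cm_B,\qquad|\zeta_t*\ell-a_B|\le C(\rho/t)^3m_B\quad(0<t\le2\rho). \tag{8}$$

We put $\mu_B=\sup_{2B}|a_B|+m_B$.

*Step 3: the estimate on one ball.* We claim that

$$\int_B\Psi(\ell)\le C|B|\Psi(\mu_B)+C\int_{8B}\Psi(r). \tag{9}$$

The function $f=\ell+\Lambda$ is nonnegative. Therefore, for $x\in B$,

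$$\operatorname{av}_{B(x,\rho)}f\le C\,\zeta_{2\rho}*f(x)\le C(\Lambda+\mu_B).$$

Let $\Theta=C'(\Lambda+\mu_B)$, with $C'$ so large that these averages are less than $\Theta$ and that $|w_B|+\Lambda\le\Theta/16$ on $2B$.

Let $x\in B$ be a Lebesgue point with $f(x)>\Theta$. By continuity, there is $t<\rho$ with $\operatorname{av}_{B(x,t)}f=\Theta$. For $y\in B(x,t)$, the nonnegativity of $f$ gives $\operatorname{av}_{B(y,2t)}f\ge\Theta/8$. The mean value property of $w_B$ then gives $T^\sharp r_B(y)\ge\Theta/16$. By the Besicovitch covering theorem and Lemma 2.2,

$$\int_{B\cap\{f>\Theta\}}\Psi(\ell)\le\int_{B\cap\{f>\Theta\}}f\le C\Theta\,|\{T^\sharp r_B\ge\Theta/16\}|\le C\int_{8B}\Psi(r).$$

On the rest of $B$, we have both $|\ell|\le C(1+\mu_B)$ and $|\ell|\le C\mu_B+|Tr_B|$. Hence $\Psi(\ell)\le C\Psi(\mu_B)+C\min\{1,|Tr_B|^2\}$ there. Lemma 2.2 now gives (9).

*Step 4: chains.* If $B',B''\in\mathcal W$ intersect, then $2B'\cap2B''$ contains a ball of comparable radius. By (8), we have $|a_{B'}-a_{B''}|\le C(m_{B'}+m_{B''})$ on that ball. Since the difference is affine, such a bound also holds on any fixed dilate of $B'$.

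Fix $B_1\in\mathcal W$ containing $x_*$. Its radius is at least $R/17$. Using (8) on $B(x_*,t)$ with $t=R/17$, we get

$$\sup_U|a_{B_1}|\le C\operatorname{av}_{B_*}|\ell|+Cm_{B_1}.$$

Let $B\in\mathcal W$ have centre $c$. For $y=(1-s)c+sx_*$ with $0\le s\le1$, the star shape of $U$ gives

$$d(y)\ge(1-s)d(c)+sR\ge C^{-1}\big(d(c)+|y-c|\big).$$

Hence there is $M'\geq8$, depending only on $M$, such that $2B\subset M'B'$ for every $B'\in\mathcal W$ that meets this segment. Among these balls there is a chain of distinct balls from $B$ to $B_1$ in which consecutive members intersect. Summing along it, we obtain

$$\mu_B\le C\operatorname{av}_{B_*}|\ell|+C\,\mathcal Hr(x)\quad(x\in B),\qquad\mathcal Hr=\sum_{B'\in\mathcal W}m_{B'}1_{M'B'}. \tag{10}$$

The sublinear operator $\mathcal H$ is bounded on $L^1$, by bounded overlap. It is also bounded on $L^2$, since for $\psi\ge0$,

$$\int\psi\,\mathcal Hr\le C\sum_{B'}\int_{8B'}|r|\,\mathcal M\psi\le C\|r\|\|\psi\|.$$

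Splitting $r=r'+r''$, we find $\int\Psi(\mathcal Hr)\le C\int\Psi(r)$. We now sum (9) over $\mathcal W$ and use (10) and Jensen's inequality. This proves (6). □

**Lemma 3.2.** *Let $(k_0,\sigma_0)$ be a regular, anchored and elliptic state, and let $\Lambda\ge1$. There is $C_0\geq1$ such that*

$$\int_D\Psi(\ell)\le C_0\int_D\Big(\Psi(r)+(1-|N|^2)\Psi(\ell)\Big) \tag{11}$$

*whenever $z\in\mathcal U$, $\ell,r\in L^2$, $Ez=\ell N+r$ and $\ell\ge-\Lambda$. The same holds, with the constant $8C_0$, if $N$ is replaced by a field $N'$ with $|N'|\le1$ and $|N'-N|\le1/(12C_0)$.*

*Proof.* Let $\mathcal E$ be the integral on the right of (11). Call $x_0\in\overline D$ *good* if there are a neighbourhood $W$ of $x_0$ and a constant $C$ such that $\int_{W\cap D}\Psi(\ell)\le C\mathcal E$ for all admissible $z,\ell,r$. Points outside $Y$ are good. By compactness, it suffices to show that all points are good.

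Let $x_0\in Y$. We write $Ez=\ell N(x_0)+\tilde r$, where

$$\Psi(\tilde r)\le4\Psi(r)+4|N-N(x_0)|\,\Psi(\ell)\quad\text{near }x_0.$$

We apply Lemma 3.1 with $N(x_0)$ and absorb the last term. Thus, for each $M$, estimate (6) holds with the original $r$ for all sets $U$ as in Lemma 3.1 that lie in a sufficiently small neighbourhood of $x_0$. We use this fact three times.

First, let $x_0\in Y$ lie in the clamped part of $\partial D$. Extend $z$, $\ell$ and $r$ by zero to a small ball $U$ centred at $x_0$. This ball contains a ball $B_*$ of comparable radius outside $\overline D$, so $x_0$ is good. Since the state is anchored, $D$ contains a good point.

Second, let $x_0\in Y\cap D$ be a limit of good points. Choose $\rho$ so that $B(x_0,2\rho)\subset D$ is a sufficiently small neighbourhood for $M=4$. Take a good point $y$ with $|y-x_0|<\rho/2$. For large $j$, the integral of $\Psi(\ell)$ over $B(y,2^{-j}\rho)$ is at most $C\mathcal E$. Applying (6) to concentric balls, we double the radius $j$ times and conclude that $x_0$ is good. Hence the good points form a nonempty, open and relatively closed subset of $D$, and all points of $D$ are good.

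Third, let $x_0\in Y\cap\partial D$. Since $D$ is Lipschitz, $x_0$ has arbitrarily small neighbourhoods whose intersections with $D$ are star-shaped with respect to balls $B_*\Subset D$, with a fixed $M$. Each such ball is covered by finitely many neighbourhoods of good points, so $x_0$ is good. This proves (11).

Replacing $N$ by $N'$ multiplies the term $\Psi(r)$ by at most 4 and adds at most $6|N'-N|\Psi(\ell)$ to the integrand. Absorbing this term gives the last assertion. □

We can now prove the main result.

**Theorem 3.1.** *Let $(k_0,\sigma_0)$ be a regular, anchored and elliptic state. There are $C,\delta>0$ such that, for every $k\in L^2(D)$ with $k\ge k_0-\delta$ a.e., the set $\Omega_k$ is nonempty and*

$$\|S(k)-\sigma_0\|\le C\|k-k_0\|. \tag{12}$$

*The constants depend only on $\alpha$, $\beta$, a positive lower bound for $k_0$, an upper bound $\Lambda\ge1$ for $\lambda_0$, and the constant in (11).*

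*Proof.* Let $\delta\le\min k_0$, $h=k-k_0$ and $\varepsilon>0$. The map

$$p(\sigma)=\varepsilon^{-1}(|\sigma^d|-k)^+\sigma^d/|\sigma^d|$$

is a Yosida approximation, so it is monotone and Lipschitz continuous on $H$. Hence there is a unique $\sigma=\sigma_\varepsilon\in Z$ with

$$A\sigma+p(\sigma)-g\in E\mathcal U. \tag{13}$$

Write $p(\sigma)=\lambda n$, where $\lambda\ge0$ and $n$ is traceless with $|n|=1$. Then $|\sigma^d|\le k+\varepsilon\lambda$, and $n:\sigma=k+\varepsilon\lambda$ where $\lambda>0$. Put $\tau=\sigma-\sigma_0$ and $\ell=\lambda-\lambda_0\ge-\Lambda$. Subtracting (3) from (13), we find $z\in\mathcal U$ such that

$$Ez=\ell N+r,\qquad r=A\sigma-A\sigma_0+\lambda(n-N). \tag{14}$$

Define

$$J=\int_D\Psi(\ell),\qquad X=\alpha\|\tau\|^2+\int_Dk_0\lambda(1-n:N),$$

and note that $2(1-n:N)=|n-N|^2+1-|N|^2$.

We first estimate $J$ by $X$. Outside $Y$, we have $\Psi(\ell)\le\lambda$, so $\int(1-|N|^2)\Psi(\ell)\le CX$. Where $\lambda\le2\Lambda$, we have $\Psi(\lambda(n-N))\le2\Lambda\lambda|n-N|^2$. Where $\lambda>2\Lambda$, we have $\lambda\le2\Psi(\ell)$, and hence, for every $\eta>0$,

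$$\Psi(\lambda(n-N))\le\lambda|n-N|\le2\eta\Psi(\ell)+\eta^{-1}\lambda|n-N|^2.$$

Therefore $\int\Psi(r)\le8\eta J+C_\eta X$. Lemma 3.2, with $\eta$ small, gives

$$J\le C_1X. \tag{15}$$

Next we estimate $X$. Pointwise,

$$\begin{aligned}(\lambda n-\lambda_0N):\tau&\ge\lambda(k+\varepsilon\lambda-k_0\,n:N)+\lambda_0(k_0-k-\varepsilon\lambda)\\&\ge\ell h+k_0\lambda(1-n:N)+\tfrac\varepsilon2(\lambda^2-\lambda_0^2).\end{aligned}$$

Since $\langle Ez,\tau\rangle=0$, relation (14) yields

$$X+\tfrac\varepsilon2\|\lambda\|^2\le-\int_D\ell h+\tfrac\varepsilon2\|\lambda_0\|^2.$$

Where $\ell\le\Lambda$, we have $\ell^2\le\Lambda\Psi(\ell)$. Where $\ell>\Lambda$, we have $-\ell h\le\delta\Psi(\ell)$. If $\delta\le1/(4C_1)$, then (15) gives

$$-\int_D\ell h\le(\Lambda J)^{1/2}\|h\|+\delta J\le\tfrac12X+\Lambda C_1\|h\|^2.$$

Consequently,

$$\alpha\|\sigma_\varepsilon-\sigma_0\|^2+\varepsilon\|\lambda\|^2\le2\Lambda C_1\|h\|^2+\varepsilon\|\lambda_0\|^2. \tag{16}$$

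As $\varepsilon\to0$, a subsequence of $\sigma_\varepsilon$ converges weakly to some $\bar\sigma\in Z$. By (16), $(|\sigma_\varepsilon^d|-k)^+=\varepsilon\lambda\to0$ in $L^2$, so $\bar\sigma\in\Omega_k$. For $v\in\Omega_k$, we have $p(\sigma_\varepsilon):(v-\sigma_\varepsilon)\le0$. Hence (13) and monotonicity give $\langle Av-g,v-\sigma_\varepsilon\rangle\ge0$. Passing to the limit and using Minty's lemma, we get $\bar\sigma=S(k)$. Now (12) follows from (16). □

The next theorem shows that a single point of pure shear destroys this estimate.

**Theorem 3.2.** *Let $(k_0,\sigma_0)$ be a regular and strictly complementary state that is not elliptic. For every $\gamma>0$, there is a continuous $k\geq0$ such that $\Omega_k\ne\emptyset$, $|k-k_0|\le\gamma$ and*

$$\|k-k_0\|<\gamma\|S(k)-\sigma_0\|.$$

*Proof.* Suppose that the assertion fails for some $\gamma$. Let $W\subset D$ be a ball on which $\lambda_0>0$ a.e., and let $\omega\in C_c^\infty(W;\mathbb S)$ be divergence free. Put $k_t=|\sigma_0^d+t\omega^d|$ in $W$ and $k_t=k_0$ elsewhere. Then $\sigma_0+t\omega\in\Omega_{k_t}$, and $k_t-k_0=tN:\omega+O(t^2)$ uniformly.

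Let $\tau_t=S(k_t)-\sigma_0$. By our supposition, $\tau_t/t$ has a weak limit point $\dot\sigma\in Z_0$ as $t\downarrow0$, with $\gamma\|\dot\sigma\|\le\|N:\omega\|$. By Lemma 2.1, the function $\lambda_0(k_t-k_0-N:\tau_t)$ is nonnegative and has integral $O(t^2)$. Hence $N:\dot\sigma=N:\omega$ a.e. in $W$.

Let $z$ and $\ell$ be smooth and compactly supported in $W$, and put $r=Ez-\ell N$. Since $\langle Ez,\dot\sigma\rangle=0$, we obtain

$$\int_W\ell\,N:\omega=-\int_Wr:\dot\sigma\le\gamma^{-1}\|r\|\,\|N:\omega\|. \tag{17}$$

Take $x_0\in Y$ with $\det N(x_0)=0$. Then $N(x_0)=\sqrt2\,a_0\odot\xi_0$ for some orthonormal vectors $a_0,\xi_0$. For a unit vector $\xi$, write

$$N(x_0)=a\odot\xi+R,\qquad R=(I-\xi\otimes\xi)N(x_0)(I-\xi\otimes\xi).$$

The matrix $R$ vanishes only for $\xi=\pm a_0,\pm\xi_0$. We can therefore choose $\xi$ so that $\eta=|R|$ satisfies $0<\eta<2\gamma/9$. By strict complementarity, we can choose $W$ so that $|N-N(x_0)|\le\eta/2$ on $W$. Then $\eta^2/2\le N:R\le3\eta^2/2$ on $W$.

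Write $R=\sum_{i=1}^2s_i\,b_i\otimes b_i$ with $b_i\perp\xi$, and let $V_i=b_i\partial_\xi-\xi\partial_{b_i}$. For a nonzero $\chi\in C_c^\infty(W)$, put

$$\ell=\chi\cos(j\xi\cdot x),\qquad z=j^{-1}\chi\sin(j\xi\cdot x)\,a,\qquad\omega=-j^{-2}\sum_is_i(V_i\otimes V_i)\ell.$$

Then $\omega$ is divergence free, $\omega=\ell R+O(1/j)$, and $|r|\le\frac32\eta|\ell|+O(1/j)$. Letting $j\to\infty$ in (17), we get $\frac12\eta^2\le\frac94\gamma^{-1}\eta^3$. This contradicts the choice of $\eta$. □

## 4. **Existence Theory**

We now apply these estimates to problem (2). We call a yield law *$\gamma$-small at $(k_0,\sigma_0)$* if, for all $u,v\in H$,

$$F[\sigma_0]=k_0,\qquad F[u]\ge k_0-\gamma,\qquad\|F[u]-F[v]\|\le\gamma\|u-v\|.$$

The first condition ensures that $\sigma_0$ solves (2). No compactness or smoothing property of $F$ is required.

**Theorem 4.1.** *Let $(k_0,\sigma_0)$ be a regular and anchored state.*

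*(i) If it is elliptic, then there is $\gamma>0$ such that $\sigma_0$ is the only solution of (2) in $H$ for every $\gamma$-small yield law.*

*(ii) If it is strictly complementary and not elliptic, then for every $\gamma>0$ there is a $\gamma$-small yield law for which (2) has at least two solutions.*

*Proof.* (i) Let $C$ and $\delta$ be as in Theorem 3.1, and take $\gamma\le\delta$ with $C\gamma<1$. Every solution $u=S(F[u])$ satisfies $\|u-\sigma_0\|\le C\gamma\|u-\sigma_0\|$, so $u=\sigma_0$.

(ii) Take $k$ from Theorem 3.2 and put

$$F[u]=k_0+\min\Big\{1,\frac{\|u-\sigma_0\|}{\|S(k)-\sigma_0\|}\Big\}(k-k_0).$$

This law is $\gamma$-small, and both $\sigma_0$ and $S(k)$ solve (2). □

Near a fully plastic state, we need not assume that (2) has a regular solution. The next result treats the pointwise laws of case II without mollification.

**Theorem 4.2.** *Let $D$ be of class $C^2$, let $\mathcal U=H_0^1$, let $A$ be given by (4), and let $0<a<1$. Let $(k_0,\sigma_0)$ be a regular elliptic state with $k_0,\sigma_0,\lambda_0\in C^{a}(\overline D)$ and $\lambda_0>0$ on $\overline D$. Then there is $\varepsilon>0$ with the following property. If $\phi:\mathbb S\to[-\varepsilon,\varepsilon]$ is Lipschitz continuous with constant $\varepsilon$, then problem (2) with*

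$$F[u](x)=k_0(x)+\phi(u(x))$$

*has exactly one solution in $H$. This solution belongs to $C^a(\overline D;\mathbb S)$ and gives a regular elliptic state.*

*Proof.* Put $e_0=A\sigma_0+\lambda_0N$ and $\Sigma(k,e)=ke^d/|e^d|+\kappa(\operatorname{tr}e)I$. Then $\sigma_0=\Sigma(k_0,e_0)$. For $k$ near $k_0$ in $C^a$, consider the equation

$$\operatorname{div}\big(\Sigma(k,e_0+Ez)-\sigma_0\big)=0,\qquad z\in C^{1,a}(\overline D),\quad z|_{\partial D}=0. \tag{18}$$

Near $(k_0,0)$, its left side is a smooth map into the space of divergences of $C^a$ fields, with the quotient norm. Its derivative in $z$ at $(k_0,0)$ is $z\mapsto\operatorname{div}(\mathbb LEz)$, where

$$\mathbb Le=\frac{k_0}{|e_0^d|}\big(e^d-(N:e)N\big)+\kappa(\operatorname{tr}e)I.$$

The tensor $\mathbb L$ is nonnegative, with kernel $\mathbb RN$. Since $\det N\neq0$, this kernel contains no nonzero matrix $b\odot\xi$. Thus $\mathbb L$ satisfies the Legendre-Hadamard condition uniformly on $\overline D$.

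For such systems with $C^a$ coefficients, the Fredholm alternative holds in $H^1_0$, and weak solutions in $H_0^1$ with data $\operatorname{div}f$, $f\in C^a$, belong to $C^{1,a}(\overline D)$, see [9, 13]. An element $z$ of the kernel satisfies $\int\mathbb LEz:Ez=0$, so $Ez=\ell N$ with $\ell$ bounded. Lemma 3.2 gives $\ell=0$, and hence $z=0$. The derivative is therefore an isomorphism.

By the implicit function theorem, (18) has a solution depending continuously on $k$ in a closed ball $\mathcal B\subset C^a(\overline D)$ centred at $k_0$. Put $e=e_0+Ez$. If $\mathcal B$ is small, then $(k,\Sigma(k,e))$ is a regular elliptic state with multiplier $|e^d|-k/(2G)>0$. In particular, $S(k)=\Sigma(k,e)$ is bounded in $C^a$ for $k\in\mathcal B$. After shrinking $\mathcal B$, the last assertion of Lemma 3.2 shows that Theorem 3.1 holds at all these states with the same $C$ and $\delta$. We shrink $\mathcal B$ again so that its diameter in the uniform norm is at most $\delta$.

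For small $\varepsilon$, the map $k\mapsto k_0+\phi(S(k))$ sends $\mathcal B$ into itself. By (12), it is a contraction for the $L^2$ norm, in which $\mathcal B$ is complete. Let $k_1$ be its fixed point. Then $S(k_1)$ solves (2), and $F$ is $2\varepsilon$-small at $(k_1,S(k_1))$. If $2\varepsilon\le\delta$ and $2\varepsilon C<1$, the proof of Theorem 4.1(i) gives uniqueness. □

## 5. **Iterative Methods**

In this section, we consider Algorithm 4.1 of [15], specialized to problem (2).

**Algorithm 5.1.** *Choose $u_0\in H$, $0<\mu\le1$ and $0<\rho<2\alpha/\beta^2$, and compute*

$$u_{n+1}=(1-\mu)u_n+\mu P_{\Omega(u_n)}[u_n-\rho(Au_n-g)],\qquad n=0,1,2,\ldots.$$

The convergence argument of [15] can be arranged to use (1) only when $v$ is the solution and $w$ is the corresponding Wiener-Hopf variable

$$w_*=\sigma_0-\rho(A\sigma_0-g).$$

We prove this instance of (1). Put $t(\rho)=\sqrt{1-2\rho\alpha+\rho^2\beta^2}<1$.

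**Theorem 5.1.** *Let $(k_0,\sigma_0)$ be a regular, anchored and elliptic state. There are $C_\rho,\delta_\rho>0$ such that every $\gamma$-small yield law with $\gamma\le\delta_\rho$ has nonempty sets $\Omega(u)$ and satisfies*

$$\|P_{\Omega(u)}[w_*]-P_{\Omega(\sigma_0)}[w_*]\|\le C_\rho\gamma\|u-\sigma_0\|,\qquad\forall u\in H. \tag{19}$$

*If also $\theta=t(\rho)+C_\rho\gamma<1$, then Algorithm 5.1 satisfies, for every $u_0\in H$,*

$$\|u_n-\sigma_0\|\le\big(1-\mu(1-\theta)\big)^n\|u_0-\sigma_0\|.$$

*Proof.* By (3), we have $\sigma_0+\rho\lambda_0N-w_*\in E\mathcal U$. Hence $(k_0,\sigma_0)$ is also a regular, anchored and elliptic state for the data $(I,w_*)$ in place of $(A,g)$. The solution map for these data is $k\mapsto P_{\Omega_k}[w_*]$. Thus $P_{\Omega(\sigma_0)}[w_*]=\sigma_0$, and Theorem 3.1 gives nonemptiness and (19).

The map $I-\rho A$ has Lipschitz constant $t(\rho)$, and $P_{\Omega(u_n)}$ is nonexpansive. Therefore

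$$\|P_{\Omega(u_n)}[u_n-\rho(Au_n-g)]-\sigma_0\|\le t(\rho)\|u_n-\sigma_0\|+\|P_{\Omega(u_n)}[w_*]-\sigma_0\|\le\theta\|u_n-\sigma_0\|.$$

The rate follows by induction. □

## 6. **Small Divisors Technique**

The thresholds in Theorem 3.2 oscillate rapidly, so a smoothing yield law might be expected to restore uniqueness. We settle this question for a homogeneous block in pure shear.

Let $D=(0,L_1)\times(0,L_2)\times(0,L_3)$. Let $\mathcal U$ consist of the fields whose normal component vanishes on $\partial D$, which describes frictionless plates, and let $Z=Z_0$. We take

$$k_0=1,\qquad\sigma_0=N=\tfrac1{\sqrt2}\operatorname{diag}(1,-1,0),\qquad g=AN+\lambda_0N,$$

with a constant $\lambda_0>0$. This is a regular state that is not elliptic.

Let $\mathcal X$ be the space of smooth real functions that are even and $2L_i$-periodic in each $x_i$. For periodic functions, we use the submultiplicative norms $|h|_m=\sum_q(1+|q|)^m|\hat h(q)|$. Recall that an irrational number $x$ is a *Liouville number* if, for every $m$, infinitely many fractions $i/j$ satisfy $|x-i/j|<j^{-m}$.

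**Theorem 6.1.** *(i) Suppose that $L_1/L_2$ is not a Liouville number; it may be rational. Then there are $m$, $C$ and $\delta>0$ such that*

$$\|S(1+h)-\sigma_0\|\le C|h|_m\qquad\text{for all }h\in\mathcal X\text{ with }|h|_m\le\delta. \tag{20}$$

*Consequently, if $\Phi:H\to\mathcal X$ is bounded and Lipschitz continuous for $|\cdot|_m$ and $\Phi(\sigma_0)=0$, then (2) with $F=1+\varepsilon\Phi$ has exactly one solution for all small $|\varepsilon|$.*

*(ii) Suppose that $L_1/L_2$ is a Liouville number. Then there are $h_*,\psi\in\mathcal X$, with $|h_*|\le1/2$, such that*

$$\limsup_{t\downarrow0}t^{-s}\|S(1+th_*)-\sigma_0\|=\infty\qquad\text{for every }s>1/2. \tag{21}$$

*Moreover, put $\pi(u)=\int_D\psi\,(u_{11}+u_{22})$ and $\Phi(u)=\max\{-1,\min\{1,\pi(u)\}\}\,h_*$. Then (2) with $F=1+\varepsilon\Phi$ has infinitely many solutions whenever $0<|\varepsilon|\le1$.*

*Proof.* We begin with three facts used in both parts. Functions in $\mathcal X$ are series in $\varphi_q=\prod_i\cos(q_ix_i)$, where $q_i$ is a nonnegative integer multiple of the basic frequency of the period $2L_i$. Consider the Airy fields

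$$\omega_q^{ij}=-\big((e_i\partial_j-e_j\partial_i)\otimes(e_i\partial_j-e_j\partial_i)\big)\varphi_q,\qquad i\neq j.$$

They are divergence free and have zero tangential traction on $\partial D$. Hence they belong to $Z_0$, as does $N$. We have

$$|\omega_q^{ij}|\le|q|^2,\qquad\sqrt2\,N:\omega_q^{13}=q_3^2\varphi_q,\qquad\sqrt2\,N:\omega_q^{12}=(q_2^2-q_1^2)\varphi_q. \tag{22}$$

Next, let $q\neq0$ and $q_3=0$. The field $(-\partial_1\varphi_q,\partial_2\varphi_q,0)$ belongs to $\mathcal U$ and has the strain $\operatorname{diag}(q_1^2,-q_2^2,0)\varphi_q$. Testing with it, we see that every $\tau\in Z_0$ satisfies

$$\int_D\varphi_q\,N:\tau=\eta_q\int_D\varphi_q(\tau_{11}+\tau_{22}),\qquad\eta_q=\frac{q_2^2-q_1^2}{\sqrt2\,|q|^2}. \tag{23}$$

Finally, let $\omega\in Z_0$ satisfy $|\omega|\le b\le1/4$ and $N:\omega\le h$. The component of $N+\omega^d-b^2N$ along $N$ is $y=1+N:\omega-b^2\ge1/2$. Its norm is thus at most $y+b^2/(2y)\le1+h$. Applying Lemma 2.1 to $\omega-b^2N$, we find that $\tau=S(1+h)-\sigma_0$ satisfies

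$$N:\tau\le h,\qquad\frac\alpha2\|\tau\|^2\le Cb^2+\lambda_0\int_DN:(\tau-\omega). \tag{24}$$

(i) Call $q$ *resonant* if $q_1=q_2\ne0$ and $q_3=0$. By hypothesis, the nonzero values of $|q_1-q_2|$ are bounded below by a constant times a fixed negative power of $1+|q|$. By (22), there is therefore $m_0$ with the following property. Every $f\in\mathcal X$ without resonant terms can be written as $f=N:\omega$, where $\omega\in Z_0$ and $|\omega|\le C|f|_{m_0}$.

If $L_1/L_2$ is irrational, there are no resonant terms. We take $f=h$, and (24) gives (20).

Let $L_1/L_2$ be rational. Extend scalar functions on $D$ evenly and periodically to a torus. Let $\mathcal R$ be the average over the translations by $(y,y,y')$, which form a compact group. The operator $\mathcal R$ preserves order and constants. It sends a resonant $\varphi_q$ to $\frac12\cos q_1(x_1-x_2)$ and annihilates all other nonconstant $\varphi_q$. Write

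$$\mathcal Rh=c+\chi(x_1-x_2),\qquad c=\min\mathcal Rh,$$

where $\chi$ is even, periodic and nonnegative. By (23), $\mathcal R(N:\tau)$ is constant for every $\tau\in Z_0$. Hence $N:\tau\le h$ implies $\operatorname{av}_DN:\tau\le c$.

Let $\bar\chi$ be the mean of $\chi$. Put

$$\varsigma=\chi(x_1-x_2)\chi(x_1+x_2)/\bar\chi,$$

with $\varsigma=0$ if $\chi=0$. Then $\varsigma\in\mathcal X$, $\varsigma\ge0$ and $\mathcal R(h-\varsigma)=c$. The Fourier coefficients of $\chi$ are bounded by $\bar\chi$, and its frequencies lie on a line. The Cauchy-Schwarz inequality therefore gives $|\chi|_{m_0}^2\le C\bar\chi\,|\chi|_{2m_0+2}$. Thus $|\varsigma|_{m_0}\le C|h|_m$, where $m=2m_0+2$.

The function $f=h-\varsigma$ has no resonant terms. The corresponding $\omega$ satisfies $|\omega|\le C|h|_m$, $N:\omega\le h$ and $\operatorname{av}_DN:\omega=c$. The integral in (24) is then nonpositive, and (20) follows.

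In both cases, a solution of (2) with small $|\varepsilon|$ satisfies $\|u-\sigma_0\|\le C|\varepsilon|\|u-\sigma_0\|$. This gives uniqueness.

(ii) For every $m$, there are infinitely many $q$ with $q_1q_2\neq0$, $q_3=0$ and $0<|\eta_q|\le|q|^{-m}$. We choose such frequencies $q^j$, $j\ge3$, inductively, with $|q^j|\ge2$ strictly increasing. Write $\eta_j=\eta_{q^j}$, $\varphi_j=\varphi_{q^j}$ and $a_j=|q^j|^{-j}$. We can arrange that

$$|\eta_j|\le a_j^{\,j},\qquad a_{j+1}\le\frac{a_j}{j+1},\qquad\frac{a_j^2}{|\eta_j|}\ge j\Big(1+\sum_{i<j}\frac1{|\eta_i|}\Big). \tag{25}$$

In particular, $\sum_{i>j}a_i\le a_j/j$. Define

$$h_*=\sum_ia_i\varphi_i,\qquad\psi=\frac4{|D|}\sum_i(-1)^i\operatorname{sign}(\eta_i)\,a_i\varphi_i.$$

Both functions belong to $\mathcal X$, and $|h_*|\le1/2$.

For large $j$, put $b_j=|\eta_j|/j$, $t_j=\eta_j^2/(ja_j)$, $h=t_jh_*$ and

$$\omega=t_j\sum_{i\le j}\frac{a_i}{\eta_i|q^i|^2}\,\omega^{12}_{q^i}-t_j\Big(\sum_{i>j}a_i\Big)N.$$

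By (22) and (25), we have $|\omega|\le3b_j$ and $0\le h-N:\omega\le2b_j^2$. Hence (24) gives, for $\tau=S(1+h)-\sigma_0$,

$$\|\tau\|\le Cb_j,\qquad\|h-N:\tau\|_{L^1}\le Cb_j^2. \tag{26}$$

Let $p_i=\frac4{|D|}\int_D\varphi_i(\tau_{11}+\tau_{22})$. By (23) and (26), we have $\eta_ip_i=t_ja_i+O(b_j^2)$, uniformly in $i$. Therefore

$$p_j=\operatorname{sign}(\eta_j)\,b_j\big(1+O(1/j)\big),\qquad|p_i|\le Ct_j/|\eta_i|\quad(i<j).$$

For $i>j$, we use $|p_i|\le C\|\tau\|\le Cb_j$.

The formula for $p_j$ shows that $\|\tau\|\ge C^{-1}b_j$. Since $j\le1/a_j\le|\eta_j|^{-1/j}$, we have $b_j\ge|\eta_j|^{1+1/j}$ and $t_j\le|\eta_j|^{2-1/j}$. This proves (21).

By (25), we also have $\sum_{i\ne j}a_i|p_i|\le Ca_jb_j/j$. Since $\pi(\sigma_0)=0$, it follows that

$$\frac{\pi(S(1+t_jh_*))}{t_j}=(-1)^j\frac{a_j^2}{|\eta_j|}\big(1+O(1/j)\big). \tag{27}$$

The right side alternates in sign and tends to infinity in absolute value.

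The map $t\mapsto S(1+th_*)$ is continuous on $[0,1]$. Indeed, let $k,k'\ge1/2$ and $e=\sup|k-k'|$. The solutions are uniformly bounded in $H$, because $0$ is admissible. We test the inequality for $S(k')$ with $S(k)/(1+2e)$, and conversely. Adding the results gives $\|S(k)-S(k')\|^2\le Ce$.

Fix $0<|\varepsilon|\le1$. By (27) and the intermediate value theorem, the equation $t=\varepsilon\pi(S(1+th_*))$ has positive roots accumulating at $0$. For each root $t\le|\varepsilon|$, the stress $u=S(1+th_*)$ satisfies $F[u]=1+th_*$, so it solves (2). Distinct roots give distinct solutions, because $t=\varepsilon\pi(u)$. □

## 7. **Conclusion**

We have examined the Lipschitz condition on the implicit projection in the three-dimensional elastoplastic problem that motivated [15]. At a regular, anchored and strictly complementary state, the $L^2$ Lipschitz estimate, uniqueness for all sufficiently small yield laws, and the absence of pure shear at yield are equivalent. The estimate gives convergence of the projection method, and an existence and uniqueness theorem for small pointwise yield laws near fully plastic Hölder continuous elliptic states. For the homogeneous block in pure shear, smoothing restores uniqueness under weak coupling exactly when the aspect ratio is not a Liouville number.

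The regularity of the reference state is a hypothesis, and we do not claim condition (1) for all $u$, $v$ and $w$. We have not proved that regular states with an elastic-plastic interface persist under perturbation, which would be needed to extend Theorem 4.2 to partly plastic bodies by our method.
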